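\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the Convergence of ADMM for Deep Sigmoid Nets:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng, Lin, Yao and Zhou proved that an alternating direction method of multipliers (ADMM) for deep nets with sigmoid-type activations converges to a Karush-Kuhn-Tucker (KKT) point, with an averaged squared gradient of order $\mathcal O(1/K)$. We give a short proof of their general theorem under weaker hypotheses, and deduce the sigmoid case with explicit constants. The expansion of each multiplier through all later layers is replaced by one inequality between adjacent layers, with absolute constants as coefficients. Boundedness rests on a maximum principle for the weight update. The only external result used is the {\L}ojasiewicz gradient inequality, applied to the augmented Lagrangian itself.
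\end{abstract}

\section{Introduction}

A deep net can be trained by treating the response of every layer as a variable and the forward pass as a system of constraints. ADMM then splits the training problem into small sub-problems, one layer at a time \citep{Taylor16}. Its convergence is delicate, because the constraints are nonlinear and every update of a multiplier increases the augmented Lagrangian.

\citet{Zeng21} proved convergence for a linearized ADMM that retains every constraint. Their main result is stated twice: for general smooth activations with explicit parameter conditions (their Theorem 7), and as a special case for normalized sigmoid nets, with the conditions given by orders of magnitude (their Theorem 4). The proof passes through ten lemmas, an auxiliary sequence in a larger space, and $3N$ explicit coefficients for a net with $N$ layers. We show that most of this computation can be avoided. The contributions are as follows.

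$\bullet$ {\bf A shorter argument:} Once each increment is measured in the norm supplied by its own sub-problem, adjacent layers interact through small absolute constants. The triangle inequality and one use of the Cauchy--Schwarz inequality then handle all layers together.

$\bullet$ {\bf Weaker hypotheses:} Theorem \ref{thm:general} contains Theorem 7 of \citet{Zeng21} with its exact constants and initial conditions. It needs no factor $\sqrt N$ between consecutive penalties, no minimal width, and no condition on the input data.

$\bullet$ {\bf Explicit constants for sigmoid nets:} Theorem \ref{thm:sigmoid} gives the orders of magnitude printed in their Theorem 4. As in the original proof, the threshold for the regularization parameter grows when the penalties are raised above their lower bounds (see Remark 2).

Section \ref{sec:admm} recalls the algorithm and states the theorems. Section \ref{sec:related} discusses earlier work and the idea of the proof. The proofs are in the appendices.

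{\bf Notations:} We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ for the Frobenius (or Euclidean), operator and entrywise maximum norms, and $\odot$ for the entrywise product. For any sequence, $\Delta x^k:=x^k-x^{k-1}$. The letter $C$ denotes positive constants independent of the iteration index.

\section{The Algorithm and Its Convergence}\label{sec:admm}

Let $X\in\mathbb R^{d_0\times n}$ and $Y\in\mathbb R^{d_N\times n}$ be the data, with $N\ge2$. The weights are $W_i\in\mathbb R^{d_i\times d_{i-1}}$, the responses are $V_i\in\mathbb R^{d_i\times n}$, and $V_0:=X$.

\begin{assumption}\label{ass}
The activation $\sigma:\mathbb R\to\mathbb R$ is twice differentiable, with $|\sigma|\le L_0$, $|\sigma'|\le L_1$ and $|\sigma''|\le L_2$ for positive constants $L_0,L_1,L_2$. It is real analytic or semialgebraic.
\end{assumption}

For the sigmoid $\sigma(t)=1/(1+e^{-t})$ we take $L_0=1$ and $L_1=L_2=\frac14$. Put $\sigma_i:=\sigma$ for $i<N$, acting entrywise, and let $\sigma_N$ be the identity. For $\lambda>0$, the training problem is
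\begin{equation}\label{eq:problem}
\min\ \frac12\|V_N-Y\|^2+\frac\lambda2\sum_{i=1}^N\|W_i\|^2
\quad\text{subject to}\quad R_i:=\sigma_i(W_iV_{i-1})-V_i=0,\quad 1\le i\le N.
\end{equation}
Eliminating the responses by the forward pass leaves a function of the weights alone, the \emph{regularized risk}.\footnote{Multiplying it by $2/n$ gives the mean squared error plus $\lambda'\sum_i\|W_i\|^2$ with $\lambda'=\lambda/n$. This conversion is printed as $\lambda'=2\lambda/n$ in \citet{Zeng21}.} With penalties $\beta_i>0$ and $\cQ=(W_i,V_i,\Lambda_i)_{i=1}^N$, the augmented Lagrangian is
\[
\cL(\cQ):=\frac12\|V_N-Y\|^2+\sum_{i=1}^N\Big(\frac\lambda2\|W_i\|^2+\langle\Lambda_i,R_i\rangle+\frac{\beta_i}2\|R_i\|^2\Big).
\]

\subsection{One form of the updates for all layers}

Let $U_i^k:=\Lambda_i^k/\beta_i$ and $B_i^k:=V_i^k-U_i^k$. At iteration $k\ge1$, define
\[
\phi_i^k(Z):=\frac{\beta_i}2\|\sigma_i(Z)-B_i^{k-1}\|^2,\qquad
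p_i^k:=\begin{cases}\beta_i\big(L_1^2+L_2(L_0+\|B_i^{k-1}\|_{\max})\big),&i<N,\\ \beta_N,&i=N.\end{cases}
\]
The gradient $\nabla\phi_i^k(Z)=\beta_i(\sigma_i(Z)-B_i^{k-1})\odot\sigma_i'(Z)$ is $p_i^k$-Lipschitz, as one sees by differentiating each entry. Hence
\begin{equation}\label{eq:major}
\phi_i^k(Z)\le q_i^k(Z;\bar Z):=\phi_i^k(\bar Z)+\langle\nabla\phi_i^k(\bar Z),Z-\bar Z\rangle+\frac{p_i^k}2\|Z-\bar Z\|^2,
\end{equation}
with equality when $i=N$. One iteration consists of the following updates, in this order:
\begin{equation}\label{eq:admm}
\begin{aligned}
W_i^k&=\argmin_W\ \tfrac\lambda2\|W\|^2+q_i^k(WV_{i-1}^{k-1};W_i^{k-1}V_{i-1}^{k-1}),\qquad i=N,\dots,1,\\
V_j^k&=\argmin_V\ \tfrac{\beta_j}2\|\sigma(W_j^kV_{j-1}^k)+U_j^{k-1}-V\|^2+q_{j+1}^k(W_{j+1}^kV;W_{j+1}^kV_j^{k-1}),\\
&\hspace{22em} j=1,\dots,N-1,\\
V_N^k&=\argmin_V\ \tfrac{\beta_N}2\|W_N^kV_{N-1}^k+U_N^{k-1}-V\|^2+\tfrac12\|V-Y\|^2,\\
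U_i^k&=U_i^{k-1}+\sigma_i(W_i^kV_{i-1}^k)-V_i^k,\qquad i=1,\dots,N.
\end{aligned}
\end{equation}
This is Algorithm 1 of \citet{Zeng21}. Their parameters are $h_i^k=2p_i^k/\beta_i$ for $i<N$ and $\mu_j^k=h_{j+1}^k$ for $j<N-1$. Their exact updates of $W_N$ and $V_{N-1}$ are included because \eqref{eq:major} is exact for the last layer. The \emph{forward initialization} is $V_i^0=\sigma_i(W_i^0V_{i-1}^0)$ and $\Lambda_i^0=0$ for all $i$.

\subsection{Convergence for normalized sigmoid nets}

\begin{theorem}\label{thm:sigmoid}
Let $\sigma$ be the sigmoid, $d_1=\dots=d_{N-1}=d$, and $\|X\|=\|Y\|=\|W_i^0\|=1$ for all $i$. Let $\{\cQ^k\}$ be generated by \eqref{eq:admm} from the forward initialization. Suppose that
\begin{gather*}
\beta_N\ge3.5,\qquad\beta_{N-1}\ge16\beta_N,\qquad\beta_i\ge\beta_{N-1}(Nnd)^{\frac{N-1-i}2}\quad(1\le i\le N-2),\\
\lambda\ge\tilde c\,N^{\frac{N-3}2}(nd)^{\frac N2-\frac14},
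\end{gather*}
where $\tilde c=432M^2$ and $M$ is any number with $\beta_i\le M(Nnd)^{\frac{N-1-i}2}$ for all $i<N$. Then:
\begin{enumerate}
\item[(a)] $\cL(\cQ^k)$ converges.
\item[(b)] $\cQ^k$ converges to a stationary point of $\cL$. The limit is a KKT point of \eqref{eq:problem}, and its weights are a stationary point of the regularized risk.
\item[(c)] $\frac1K\sum_{k=1}^K\|\nabla\cL(\cQ^k)\|^2=\mathcal O(1/K)$.
\end{enumerate}
\end{theorem}

{\bf Remark 1: Stationary points and KKT points.} The second sentence of (b) follows from the first. If $\nabla\cL(\cQ^*)=0$, then $R_i=\nabla_{\Lambda_i}\cL=0$. The penalty terms therefore have zero gradient, so the ordinary Lagrangian is stationary too. These are the KKT conditions. Moreover, the regularized risk equals $\cL(W,V(W),\Lambda^*)$, where $V(W)$ is the forward pass. Its gradient at $W^*$ vanishes by the chain rule.

{\bf Remark 2: The constant $\tilde c$.} Theorem 4 of \citet{Zeng21} has these orders of magnitude, the extra restriction $N\le\sqrt n$, and unspecified constants independent of $n$ and $N$. It displays no number $M$. However, it is obtained there as a special case of their Theorem 7, whose lower bounds on $\lambda$ are proportional to the penalties. So their $\tilde c$ also depends on how far the penalties exceed their thresholds, and $M$ makes this dependence explicit. We do not prove that a single $\tilde c$ serves arbitrarily large penalties, and neither does the original argument.

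\subsection{Convergence for general activations and initial points}

Put $\ell_i:=L_1$ and $r_i:=L_0\sqrt{nd_i}$ for $i<N$, and put $\ell_N:=1$ and $r_N:=0$.

\begin{theorem}\label{thm:general}
Let Assumption \ref{ass} hold and let $\beta_N\ge2$. Suppose that $\gamma,c_1,\dots,c_N>0$ satisfy
\begin{gather}
2r_i\le c_i\quad(i<N),\qquad\gamma c_{N-1}\le c_N,\qquad\|Y\|\le\beta_Nc_N,\label{eq:H1}\\
\|W_i^0\|\le\gamma,\qquad\|V_i^0\|\le3c_i,\qquad\|\Lambda_i^0\|\le\beta_ic_i\qquad(1\le i\le N).\label{eq:H2}
\end{gather}
With $\kappa_i:=2L_1^2+6L_2c_i$ for $i<N$ and $\kappa_N:=1$, suppose also that for $2\le i\le N$,
\begin{align}
\beta_{i-1}&\ge16\beta_i\max\{\gamma^2\kappa_i,\ \gamma\ell_ic_i/c_{i-1}\},\label{eq:H3}\\
\lambda\gamma&\ge3\ell_i\beta_ic_{i-1}(4c_i+r_i).\label{eq:H4}
\end{align}
Then the sequence generated by \eqref{eq:admm} satisfies (a)--(c). The condition $\|W_i^0\|\le\gamma$ may be replaced by $\|W_i^1\|\le\gamma$.
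\end{theorem}

{\bf Remark 3: The original hypotheses imply these.} Theorem 7 of \citet{Zeng21} assumes $L_0\ge\frac18$ and $\beta_N\ge3.5$, and uses the constants $L_3=2(L_1^2+L_2L_0+L_2)$, $\gamma=\max_i\|W_i^0\|$ and
\[
C_3=\max\Big\{\max_{i<N}\frac{2r_i}{\gamma^{i-1}},\ \frac{\|Y\|}{(\beta_N-3)\gamma^{N-1}}\Big\}.
\]
Take $c_i=C_3\gamma^{i-1}$. Then \eqref{eq:H1} holds, and \eqref{eq:H2} is their initial condition. For $i=N$, \eqref{eq:H3} and \eqref{eq:H4} are their conditions $\beta_{N-1}\ge16\gamma^2\beta_N$ and $\lambda\ge12\beta_NC_3^2\gamma^{2N-4}$.

Now let $2\le i<N$, so that $N\ge3$. They require $\lambda\ge\tilde\lambda_i$, where $\tilde\lambda_i$ is $3L_1\beta_ic_{i-1}(4c_i+r_i)/\gamma$ times a factor larger than $1$. This gives \eqref{eq:H4}. They also require
\[
\frac{\beta_{i-1}}{\gamma^2\beta_i}\ge\max\Big\{6\sqrt N\big(2L_1^2+(4L_3+L_2)c_i\big),\ 6\big(\sqrt{3L_1}+\sqrt{2L_3c_i}\big)^2\Big\}.
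\]
Since $c_i\ge2L_0\ge\frac14$, we have $4L_3c_i\ge2L_1^2+9L_2c_i$. The first entry is thus at least $10(4L_1^2+10L_2c_i)\ge16\kappa_i$, and the second is at least $18L_1$. This gives \eqref{eq:H3}. Their remaining hypotheses are not needed.

\section{Related Work and Discussions}\label{sec:related}

\subsection{Convergence proofs for nonconvex ADMM}

Under linear constraints, the standard method is to express the multiplier through an optimality condition and to bound the dual ascent by the primal descent \citep{LiPong15,Hong16,WangYinZeng19}. \citet{Lin26} recently treated two nonsmooth blocks with a linear constraint by bounding the cumulative ascent. For neural networks, \citet{Wang19} and \citet{XuLiXing23} move the nonlinear equations into penalty terms, so their limits are stationary for a relaxed problem.

The closest work is \citet{Zeng21}. From it we take the formula for the multipliers, the idea of proving boundedness before descent, and the form of the bounds in \eqref{eq:H2}. We also follow it in correcting the Lagrangian by squared increments. \citet{XuBaoXing22} derive rates for the same algorithm, taking the original estimates as input. \citet{LiYuan25} study a proximal ADMM for a chain of nonlinear constraints, and they too expand the multiplier recursion along the whole chain. We know of no earlier proof of the theorem other than the original one.

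Three further ingredients are standard. Descent for majorized block updates appears in \citet{XuYin13}. The uniform use of the {\L}ojasiewicz inequality on the set of cluster points appears in \citet{BST14}. Our passage from tail sums to finite length is a discrete form of an argument used for evolution equations \citep{FS00}; see also \citet{AMA05}.

\subsection{Main idea of the proof}

Layer $i$ acts on layer $i-1$ through its weights and through the gradient
\[
G_i^k:=\nabla\phi_i^k(W_i^kV_{i-1}^{k-1}).
\]
We call a sequence generated by \eqref{eq:admm} \emph{weakly coupled} if it is bounded and, for all sufficiently large $k$ and $t$,
\begin{equation}\label{eq:weak}
p_i^k\|W_i^t\|^2\le\frac{\beta_{i-1}}{25},\qquad\|G_i^k\|^2\le\frac{\lambda\beta_{i-1}}{12}\qquad(2\le i\le N).
\end{equation}

\begin{theorem}\label{thm:weak}
If Assumption \ref{ass} holds and $\beta_N\ge2$, then every weakly coupled sequence satisfies (a)--(c).
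\end{theorem}

Two choices keep the proof short. First, the update of $W_i$ lowers $\cL$ by at least $\frac\lambda2\|\Delta W_i^k\|^2+\frac12p_i^k\|\Delta W_i^kV_{i-1}^{k-1}\|^2$. The original proof discards the second term. We keep it, because $p_i^k$ is also the Lipschitz constant that governs $\Delta G_i^k$, so this term pays for the curvature of the activation. Second, we never solve the recursion that links $\Delta\Lambda_{i-1}$ to $\Delta\Lambda_i$. After scaling by $\beta_i^{-1/2}$, it is a shift of the layer index multiplied by $\frac15$, and a shift has norm at most $1$ at any depth.

Appendix \ref{app:weak} proves Theorem \ref{thm:weak}, without the auxiliary sequence or the abstract theorem of \citet{ABS13} used in the original. Appendix \ref{app:general} verifies weak coupling under the hypotheses of Theorem \ref{thm:general}, which completes the new proof of the general result. Appendix \ref{app:sigmoid} verifies the orders of magnitude in Theorem \ref{thm:sigmoid}.

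\appendix

\section{Preliminaries}

\subsection{Optimality conditions}

Put $F_i^k:=\nabla\phi_i^k(W_i^{k-1}V_{i-1}^{k-1})$ and, for $j<N$, $P_j^k:=\beta_j^{-1}p_{j+1}^k(W_{j+1}^k)^TW_{j+1}^k\succeq0$. Differentiating the sub-problems in \eqref{eq:admm} and inserting the multiplier update gives, for $k\ge1$,
\begin{align}
\lambda W_i^k&=-\big(F_i^k+p_i^k\Delta W_i^kV_{i-1}^{k-1}\big)(V_{i-1}^{k-1})^T,\label{eq:oW}\\
\Lambda_j^k&=(W_{j+1}^k)^TG_{j+1}^k+\beta_jP_j^k\Delta V_j^k\qquad(j<N),\label{eq:oV}\\
\Lambda_N^k&=V_N^k-Y.\label{eq:oN}
\end{align}
The last identity may fail at $k=0$. For $k\ge1$ it implies
\begin{equation}\label{eq:last}
(1+\beta_N)V_N^k=Y+\Lambda_N^{k-1}+\beta_NW_N^kV_{N-1}^k,\qquad\beta_NB_N^k=(\beta_N-1)V_N^k+Y.
\end{equation}

\subsection{The {\L}ojasiewicz inequality}

\begin{lemma}[{\citealp{Loj63}; \citealp[Theorem 3.1]{BDL07}}]\label{lem:loj}
Let $f:\mathbb R^m\to\mathbb R$ be real analytic, or $C^1$ and semialgebraic, and let $\nabla f(\bar x)=0$. There are $\theta\in[\frac12,1)$ and $C>0$ such that $|f(x)-f(\bar x)|^\theta\le C\|\nabla f(x)\|$ for all $x$ near $\bar x$.
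\end{lemma}

The function $\cL$ is built from polynomials and $\sigma$ by sums, products and compositions. By Assumption \ref{ass}, the lemma applies to $\cL$, and $\nabla\cL$ is Lipschitz on bounded sets.

\section{Proof of Theorem \ref{thm:weak}}\label{app:weak}

Fix a weakly coupled sequence and write $\cL_k:=\cL(\cQ^k)$. Define $w^k,z^k,v^k,a^k\in\mathbb R^N$ by
\[
w_i^k:=\sqrt\lambda\,\|\Delta W_i^k\|,\quad
z_i^k:=\sqrt{p_i^k}\,\|\Delta W_i^kV_{i-1}^{k-1}\|,\quad
v_i^k:=\sqrt{\beta_i}\,\|\Delta V_i^k\|,\quad
a_i^k:=\frac{\|\Delta\Lambda_i^k\|}{\sqrt{\beta_i}},
\]
except that $a_N^k:=0$. Put
\[
D_k:=\|w^k\|^2+\|z^k\|^2+\|v^k\|^2,\qquad e_k:=\|v^k\|^2+\|a^k\|^2,\qquad s_k:=\big(D_k+\|a^k\|^2\big)^{1/2}.
\]
For $k\ge2$, \eqref{eq:oN} gives $\Delta\Lambda_N^k=\Delta V_N^k$, and hence $\|\Delta\cQ^k\|\le Cs_k$.

\begin{lemma}[One iteration]\label{lem:step}
For $k\ge2$, we have $D_k-2\|a^k\|^2\le2(\cL_{k-1}-\cL_k)$ and $\|\nabla\cL(\cQ^k)\|\le Cs_k$.
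\end{lemma}

\begin{proof}
Consider the update of one primal block $x$. Let $g$ be $\cL$ as a function of $x$, with the other blocks at their current values. By \eqref{eq:major}, the objective of the sub-problem is, up to an additive constant, a quadratic that majorizes $g$ and has the same value and gradient at $x^{k-1}$. Let $A$ be its Hessian. Since $x^k$ minimizes this quadratic,
\begin{equation}\label{eq:block}
g(x^{k-1})-g(x^k)\ge\tfrac12\langle A\Delta x^k,\Delta x^k\rangle,\qquad\nabla g(x^{k-1})=-A\Delta x^k.
\end{equation}
By the first relation, the primal updates together lower $\cL$ by at least $\frac12D_k+\frac12\|\Delta V_N^k\|^2$, where the last term comes from the loss. The multiplier updates raise $\cL$ by $\sum_i\|\Delta\Lambda_i^k\|^2/\beta_i=\|a^k\|^2+\|\Delta V_N^k\|^2/\beta_N$. As $\beta_N\ge2$, the first claim follows.

The Hessians $A$ are uniformly bounded because the sequence is bounded. By the second relation in \eqref{eq:block}, each primal partial gradient of $\cL$ has norm at most $Cs_k$ at some point within distance $\|\Delta\cQ^k\|$ of $\cQ^k$. Lipschitz continuity transfers this bound to $\cQ^k$. Finally, $\nabla_{\Lambda_i}\cL(\cQ^k)=\Delta\Lambda_i^k/\beta_i$.
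\end{proof}

\begin{lemma}[Adjacent layers]\label{lem:dual}
For all large $k$, we have $7\|a^k\|^2-3D_k\le2(e_{k-1}-e_k)$.
\end{lemma}

\begin{proof}
Let $2\le i\le N$ and $j=i-1$. Taking differences in \eqref{eq:oV} gives
\[
\Delta\Lambda_j^k=(\Delta W_i^k)^TG_i^{k-1}+(W_i^k)^T\Delta G_i^k+\beta_j\big(P_j^k\Delta V_j^k-P_j^{k-1}\Delta V_j^{k-1}\big).
\]
Recall that $\nabla\phi_i^k$ is $p_i^k$-Lipschitz. Also $\nabla\phi_i^k-\nabla\phi_i^{k-1}=-\beta_i\Delta B_i^{k-1}\odot\sigma_i'$, and $\beta_i|\sigma_i'|^2\le p_i^k$. Therefore
\[
\|\Delta G_i^k\|\le p_i^k\big\|\Delta W_i^kV_j^{k-1}+W_i^{k-1}\Delta V_j^{k-1}\big\|+\sqrt{p_i^k\beta_i}\,\|\Delta B_i^{k-1}\|.
\]
Here $\sqrt{\beta_i}\,\|\Delta B_i^{k-1}\|\le v_i^{k-1}+a_i^{k-1}$, by the definition of $B_i$ if $i<N$ and by \eqref{eq:last} if $i=N$. Divide the first display by $\sqrt{\beta_j}$ and use \eqref{eq:weak}:
\[
a_{i-1}^k\le\tfrac1{\sqrt{12}}w_i^k+\tfrac15z_i^k+\tfrac1{25}v_{i-1}^k+\tfrac2{25}v_{i-1}^{k-1}+\tfrac15\big(v_i^{k-1}+a_i^{k-1}\big).
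\]
Taking Euclidean norms over $i=2,\dots,N$, we obtain
\[
\|a^k\|\le\tfrac1{\sqrt{12}}\|w^k\|+\tfrac15\|z^k\|+\tfrac1{25}\|v^k\|+\tfrac7{25}\|v^{k-1}\|+\tfrac15\|a^{k-1}\|.
\]
Apply the Cauchy--Schwarz inequality with weights $1,1,\frac13,\frac23,\frac23$. Since $\frac1{12}+\frac1{25}+\frac3{625}+\frac{147}{1250}+\frac3{50}<\frac13$,
\[
3\|a^k\|^2\le\|w^k\|^2+\|z^k\|^2+\tfrac13\|v^k\|^2+\tfrac23e_{k-1}=D_k+\tfrac23\|a^k\|^2+\tfrac23(e_{k-1}-e_k).
\]
Multiplying by $3$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Add $10$ times the first inequality of Lemma \ref{lem:step} to $3$ times that of Lemma \ref{lem:dual}. For large $k$, this gives
\begin{equation}\label{eq:descent}
s_k^2\le E_{k-1}-E_k,\qquad E_k:=20\cL_k+6e_k.
\end{equation}
The sequence $\{\cQ^k\}$ is bounded, so $E_k$ is bounded below. Hence $E_k$ converges and $\sum_ks_k^2<\infty$. Since $e_k\le s_k^2\to0$, the values $\cL_k$ converge to some $\cL^*$, which is (a). Lemma \ref{lem:step} gives $\sum_k\|\nabla\cL(\cQ^k)\|^2<\infty$, which implies (c).

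The cluster points of $\{\cQ^k\}$ form a compact set on which $\cL=\cL^*$ and $\nabla\cL=0$. Cover it by finitely many open neighborhoods from Lemma \ref{lem:loj}, and let $\theta$ be the largest of their exponents. For large $k$, the point $\cQ^k$ lies in one of them, $|\cL_k-\cL^*|\le1$, and $s_k\le1$. Thus $|\cL_k-\cL^*|^\theta\le Cs_k$. By \eqref{eq:descent},
\[
T_k:=\sum_{t\ge k}s_t^2\le s_k^2+E_k-20\cL^*\le7s_k^2+20|\cL_k-\cL^*|.
\]
Since $2\theta\ge1$, it follows that $T_k^\theta\le Cs_k$. If $s_k>0$, the concavity of $x\mapsto x^{1-\theta}$ yields
\[
s_k=\frac{T_k-T_{k+1}}{s_k}\le C\,\frac{T_k-T_{k+1}}{T_k^\theta}\le\frac C{1-\theta}\big(T_k^{1-\theta}-T_{k+1}^{1-\theta}\big).
\]
The final bound also holds if $s_k=0$. Summing shows that $\sum_k\|\Delta\cQ^k\|<\infty$. So $\cQ^k$ converges, and its limit is stationary. With Remark 1, this proves (b).
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

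We need one bound for the update of a weight matrix and one for the update of a response.

\begin{lemma}[Maximum principle]\label{lem:W}
$\|W_i^k\|\le\max\big\{\|W_i^{k-1}\|,\ \|F_i^k\|\,\|V_{i-1}^{k-1}\|/\lambda\big\}$.
\end{lemma}

\begin{proof}
Write \eqref{eq:oW} as $\lambda W_i^k=-H(V_{i-1}^{k-1})^T$, where $H-F_i^k=p_i^k\Delta W_i^kV_{i-1}^{k-1}$. Then $\lambda p_i^k\langle W_i^k,\Delta W_i^k\rangle=\langle H,F_i^k-H\rangle$. If $\|W_i^k\|>\|W_i^{k-1}\|$, the left side is positive, which forces $\|H\|\le\|F_i^k\|$.
\end{proof}

\begin{lemma}[Response update]\label{lem:V}
Let $j<N$, $c>0$ and $\bar V\in\mathbb R^{d_j\times n}$. Suppose that $\|P_j^k\|_2\le\frac1{16}$, $\|W_{j+1}^k\|\,\|G_{j+1}^k\|\le\frac5{16}\beta_jc$, and
\[
\|\sigma(W_j^kV_{j-1}^k)-\bar V\|\le c/2,\qquad\|V_j^{k-1}-\bar V\|\le3c,\qquad\|U_j^{k-1}\|\le c.
\]
Then $\|V_j^k-\bar V\|\le2c$ and $\|U_j^k\|\le c$.
\end{lemma}

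\begin{proof}
Inserting the multiplier update into \eqref{eq:oV} gives
\[
(I+P_j^k)(V_j^k-\bar V)=\big(\sigma(W_j^kV_{j-1}^k)-\bar V\big)+U_j^{k-1}-\beta_j^{-1}(W_{j+1}^k)^TG_{j+1}^k+P_j^k(V_j^{k-1}-\bar V).
\]
As $P_j^k\succeq0$, we get $\|V_j^k-\bar V\|\le(\frac12+1+\frac5{16}+\frac3{16})c=2c$. Then $\|\Delta V_j^k\|\le5c$, and \eqref{eq:oV} gives $\|U_j^k\|\le\frac{10}{16}c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By Theorem \ref{thm:weak}, it suffices to verify weak coupling. Put $b_i^k:=r_i+\|B_i^k\|$. For $i<N$, we have $\|\nabla\phi_i^k\|\le\ell_i\beta_ib_i^{k-1}$ everywhere, and $p_i^k\le\beta_i(L_1^2+L_2b_i^{k-1})$. For $i=N$, comparing $W_N^k$ with $W=0$ in its sub-problem gives $\|G_N^k\|\le\beta_Nb_N^{k-1}$, and \eqref{eq:oW} reads
\begin{equation}\label{eq:WN}
\lambda W_N^k=-G_N^k(V_{N-1}^{k-1})^T.
\end{equation}
Together with Lemma \ref{lem:W}, this shows that in every layer
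\begin{equation}\label{eq:basic}
\|G_i^k\|\le\ell_i\beta_ib_i^{k-1},\qquad
\|W_i^k\|\le\max\big\{\|W_i^{k-1}\|,\ \ell_i\beta_ib_i^{k-1}\|V_{i-1}^{k-1}\|/\lambda\big\}.
\end{equation}

{\bf (1) Boundedness.} We show by induction on $k\ge1$ that
\begin{equation}\label{eq:box}
\begin{gathered}
\|W_i^k\|\le\gamma\quad(i\ge2),\qquad\|V_j^{k-1}\|\le3c_j,\quad\|U_j^{k-1}\|\le c_j\quad(1\le j<N),\\
b_N^{k-1}\le5c_N,\qquad\|Y+\Lambda_N^{k-1}\|\le2\beta_Nc_N.
\end{gathered}
\end{equation}
For $k=1$ we have $b_i^0\le4c_i+r_i$, so \eqref{eq:basic} and \eqref{eq:H4} give $\|W_i^1\|\le\gamma$ for $i\ge2$. This is the only use of $\|W_i^0\|\le\gamma$. The other bounds follow from \eqref{eq:H1} and \eqref{eq:H2}.

Assume \eqref{eq:box} at $k$. Then $b_i^{k-1}\le5c_i$ for all $i$, so $p_i^k\le\beta_i\kappa_i$ and $\|G_i^k\|\le5\ell_i\beta_ic_i$. By \eqref{eq:H1} and \eqref{eq:H3}, Lemma \ref{lem:V} applies with $\bar V=0$ and $c=c_j$. It gives
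\[
\|V_j^k\|\le2c_j,\qquad\|U_j^k\|\le c_j,\qquad b_j^k\le3.5c_j\qquad(1\le j<N).
\]
Hence $\|W_N^kV_{N-1}^k\|\le2c_N$, and \eqref{eq:last} gives $\|V_N^k\|\le4c_N$ and $b_N^k\le5c_N$. By \eqref{eq:oN}, $\|Y+\Lambda_N^k\|\le4c_N\le2\beta_Nc_N$. Finally, for $i\ge2$, \eqref{eq:basic} and \eqref{eq:H4} give $\|W_i^{k+1}\|\le\max\{\gamma,\,10\ell_i\beta_ic_ic_{i-1}/\lambda\}=\gamma$. This closes the induction. The remaining block $W_1^k$ is bounded by \eqref{eq:basic}.

{\bf (2) The inequalities \eqref{eq:weak}.} For $k\ge2$ we have $\|Y+\Lambda_N^{k-1}\|\le4c_N$, so \eqref{eq:last} improves to $\|V_N^k\|\le3c_N$ and $b_N^k\le4c_N$. Let $k,t\ge3$ and $i\ge2$. By \eqref{eq:basic}, \eqref{eq:H3} and \eqref{eq:H4},
\[
\|G_i^k\|^2\le16(\ell_i\beta_ic_i)^2\le16\cdot\frac{\beta_{i-1}c_{i-1}}{16\gamma}\cdot\frac{\lambda\gamma}{12c_{i-1}}=\frac{\lambda\beta_{i-1}}{12}.
\]
If $i<N$, then $p_i^k\le\beta_i(L_1^2+3.5L_2c_i)\le\frac{16}{25}\beta_i\kappa_i$. If $i=N$, then \eqref{eq:WN} gives $\|W_N^t\|\le8\beta_Nc_Nc_{N-1}/\lambda\le\frac23\gamma$. In both cases, \eqref{eq:H3} yields $p_i^k\|W_i^t\|^2\le\frac{16}{25}\gamma^2\beta_i\kappa_i\le\beta_{i-1}/25$.
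\end{proof}

\section{Proof of Theorem \ref{thm:sigmoid}}\label{app:sigmoid}

Note that $M\ge\beta_{N-1}\ge56$, and that the forward initialization gives $B_i^0=V_i^0$ and $F_i^1=0$.

\subsection{At least two hidden layers}

Let $N\ge3$. We apply Theorem \ref{thm:general} with $\gamma=1/(8M)$ and $c_1=\dots=c_N=2\sqrt{nd}$. Condition \eqref{eq:H1} holds, and $\|V_i^0\|\le\sqrt{nd}$ for $0\le i\le N$.

For $2\le i<N$ we have $\kappa_i\le4\sqrt{nd}$ and $\beta_{i-1}/\beta_i\ge\sqrt{nd}/M$, which give \eqref{eq:H3}. For $i=N$, it follows from $\beta_{N-1}\ge16\beta_N$. For every $i\ge2$ we have $\beta_i\le M(Nnd)^{(N-3)/2}$, so $\lambda\gamma\ge54\,nd\,\beta_i$, which gives \eqref{eq:H4}.

It remains to bound $W_i^1$. Let $i\ge2$ and $S:=p_i^1V_{i-1}^0(V_{i-1}^0)^T$. By \eqref{eq:oW}, $W_i^1=W_i^0S(\lambda I+S)^{-1}$. Since $p_i^1\le\beta_i$, we get $\|W_i^1\|\le nd\,\beta_i/\lambda\le\gamma$. No bound by $\gamma$ is needed for the first layer, because \eqref{eq:box} involves only the weights with $i\ge2$. Hence (a)--(c) hold. \qed

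\subsection{One hidden layer}

For $N=2$, Theorem \ref{thm:general} requires $\lambda$ to be at least of order $nd$, and so does Theorem 7 of \citet{Zeng21}. The order $(nd)^{3/4}$ printed in their Theorem 4 therefore needs an additional argument. We verify weak coupling directly. The only property of $\lambda$ that we use is $\lambda\ge\beta_1^2$.

Write $\beta:=\beta_2$ and $c:=\frac15\sqrt{\lambda/\beta}$, so that $1\le c\le\lambda/\beta_1$. Let $\bar V$ have all entries equal to $\frac12$. Then $\|\sigma(WX)-\bar V\|\le\frac14$ whenever $\|W\|\le1$. Put
\[
J_k:=\min_W\big\{\lambda\|W\|^2+\beta\|WV_1^{k-1}-B_2^{k-1}\|^2\big\}=\lambda\|W_2^k\|^2+\|G_2^k\|^2/\beta.
\]
We claim that for all $k\ge1$,
\[
J_k\le\lambda,\qquad\|W_1^k\|\le1,\qquad\|V_1^{k-1}-\bar V\|\le2c,\qquad\|U_1^{k-1}\|\le c.
\]
For $k=1$, test the minimum with $W=W_2^0$ and apply Lemma \ref{lem:W} to $W_1^1$. Assume the claim at $k$. Then $\|W_2^k\|\le1$ and $\|G_2^k\|\le5\beta c$, so Lemma \ref{lem:V} gives $\|V_1^k-\bar V\|\le2c$ and $\|U_1^k\|\le c$. Thus $\|F_1^{k+1}\|\le\beta_1c\le\lambda$, and Lemma \ref{lem:W} gives $\|W_1^{k+1}\|\le1$.

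To bound $J_{k+1}$, note that \eqref{eq:oN} and \eqref{eq:last} give
\[
(1+\beta)B_2^k=(\beta-1)W_2^kV_1^k+Y+\begin{cases}Y,&k=1,\\ B_2^{k-1},&k\ge2.\end{cases}
\]
For $k=1$, the test matrix $\frac{\beta-1}{\beta+1}W_2^1$ yields $(1+\beta)^2J_2\le(\beta-1)^2\lambda+4\beta$. For $k\ge2$, the test matrix $\frac\beta{\beta+1}W_2^k$ yields
\[
(1+\beta)^2J_{k+1}\le\beta^2J_k+\beta\big\|G_2^k/\beta+W_2^k\Delta V_1^k-Y\big\|^2\le\beta^2J_k+\beta(5c+4c+c)^2=\beta^2J_k+4\lambda.
\]
In both cases $J_{k+1}\le\lambda$, which proves the claim.

The last recursion also gives $\limsup_kJ_k\le4\lambda/(1+2\beta)\le\lambda/2$. So for large $k$ we have $\beta\|W_2^k\|^2\le\frac{16}{25}\beta\le\beta_1/25$ and $\|G_2^k\|^2\le\lambda\beta\le\lambda\beta_1/16$. Finally, $B_2^{k-1}=W_2^kV_1^{k-1}-G_2^k/\beta$ is bounded, and hence so are $V_2^k$ and $\Lambda_2^k$ by \eqref{eq:last} and \eqref{eq:oN}. The sequence is weakly coupled, and Theorem \ref{thm:weak} applies. \qed

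\begin{thebibliography}{99}

\bibitem[Absil et~al.(2005)]{AMA05}
P.-A. Absil, R.~Mahony, and B.~Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16(2):531--547, 2005.

\bibitem[Attouch et~al.(2013)]{ABS13}
H.~Attouch, J.~Bolte, and B.~F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. \emph{Math. Program.}, 137:91--129, 2013.

\bibitem[Bolte et~al.(2007)]{BDL07}
J.~Bolte, A.~Daniilidis, and A.~Lewis. The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.}, 17(4):1205--1223, 2007.

\bibitem[Bolte et~al.(2014)]{BST14}
J.~Bolte, S.~Sabach, and M.~Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.}, 146:459--494, 2014.

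\bibitem[Feireisl and Simondon(2000)]{FS00}
E.~Feireisl and F.~Simondon. Convergence for semilinear degenerate parabolic equations in several space dimensions. \emph{J. Dynam. Differential Equations}, 12(3):647--673, 2000.

\bibitem[Hong et~al.(2016)]{Hong16}
M.~Hong, Z.-Q. Luo, and M.~Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. \emph{SIAM J. Optim.}, 26(1):337--364, 2016.

\bibitem[Li and Yuan(2025)]{LiYuan25}
B.~Li and Y.-X. Yuan. Convergent proximal multiblock ADMM for nonconvex dynamics-constrained optimization. arXiv:2506.17405, 2025.

\bibitem[Li and Pong(2015)]{LiPong15}
G.~Li and T.~K. Pong. Global convergence of splitting methods for nonconvex composite optimization. \emph{SIAM J. Optim.}, 25(4):2434--2460, 2015.

\bibitem[Lin et~al.(2026)]{Lin26}
H.~Lin, J.~Yang, S.~Chen, and S.~Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.

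\bibitem[{\L}ojasiewicz(1963)]{Loj63}
S.~{\L}ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, pages 87--89. CNRS, Paris, 1963.

\bibitem[Taylor et~al.(2016)]{Taylor16}
G.~Taylor, R.~Burmeister, Z.~Xu, B.~Singh, A.~Patel, and T.~Goldstein. Training neural networks without gradients: a scalable ADMM approach. In \emph{ICML}, 2016. arXiv:1605.02026.

\bibitem[Wang et~al.(2019a)]{Wang19}
J.~Wang, F.~Yu, X.~Chen, and L.~Zhao. ADMM for efficient deep learning with global convergence. In \emph{KDD}, 2019. arXiv:1905.13611.

\bibitem[Wang et~al.(2019b)]{WangYinZeng19}
Y.~Wang, W.~Yin, and J.~Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. \emph{J. Sci. Comput.}, 78:29--63, 2019.

\bibitem[Xu et~al.(2022)]{XuBaoXing22}
J.~Xu, C.~Bao, and W.~Xing. Convergence rates of training deep neural networks via alternating minimization methods. arXiv:2208.14318, 2022.

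\bibitem[Xu et~al.(2023)]{XuLiXing23}
J.~Xu, Y.~Li, and W.~Xing. ADMM algorithms for residual network training: convergence analysis and parallel implementation. arXiv:2310.15334, 2023.

\bibitem[Xu and Yin(2013)]{XuYin13}
Y.~Xu and W.~Yin. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. \emph{SIAM J. Imaging Sci.}, 6(3):1758--1789, 2013.

\bibitem[Zeng et~al.(2021)]{Zeng21}
J.~Zeng, S.-B. Lin, Y.~Yao, and D.-X. Zhou. On ADMM in deep learning: convergence and saturation-avoidance. \emph{J. Mach. Learn. Res.}, 22(199):1--67, 2021. arXiv:1902.02060.

\end{thebibliography}

\end{document}
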